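# How Tightly Can Agent Capacities Be Enforced? A Threshold at One Task for the Gain from Contextual Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how closely an online policy can track agents' capacities while still benefiting from their context-dependent expertise. Tasks are i.i.d., the $A$ agents have rational capacities, and every workload must stay strictly within $B$ tasks of its target at all times. We study the worst-case fraction of the optimal gain over random assignment that can be retained in the long run when the instance is known. At $B=1$ this fraction lies between $\Omega(1/\sqrt A)$ and $O(\sqrt{\log A/A})$, so it vanishes as agents are added. At $B=1+\varepsilon$ with $0<\varepsilon\le1$ it is $\Omega(\sqrt\varepsilon)$ for every $A$, and $O((\varepsilon\log(e/\varepsilon))^{1/3})$ for large $A$. It follows that a constant fraction of the gain can be guaranteed with virtual queues capped at $C$ if and only if $C>2$.

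**Keywords:** Assignment policy; Capacity constraints; Prophet inequalities

## 1 Introduction

A hospital that divides its cases among an AI model and several radiologists wants each case to reach an agent who is good at it. It also wants each agent to receive an agreed share of the work. A fixed rota keeps every workload within one task of its share, but it ignores expertise. Routing by expertise improves accuracy, but it lets workloads drift.

Wu, Kher and Smyth (2026) formalize this problem, characterize the gain of contextual over random assignment, and enforce capacities with virtual queues. With exact reward estimates and penalty $\eta$, their rule loses at most $\eta$ per round and keeps every queue below $A(1+1/\eta)+2$. If the available gain is $G$, this certifies an improvement over random assignment only when $\eta<G$, and the queue bound then exceeds $A/G$. We determine how far any policy can lower such a bound while retaining a fixed fraction of the gain.

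Our question departs from earlier analyses in two ways. We measure performance relative to the gain, so an additive loss bound is not enough. We also work at tolerances near one task, where a single assignment can make the remaining schedule infeasible. Our contributions, all for i.i.d. tasks, rational capacities and long-run reward, are as follows.

- We construct instances on which every online policy that stays strictly within one task of its targets retains only an $O(\sqrt{\log A/A})$ fraction of the gain. The same holds for every policy whose queues never exceed 2. On these instances, seeing a long batch of tasks in advance restores a constant fraction.
- For every known instance, we give a policy that stays strictly within one task and retains an $\Omega(1/\sqrt A)$ fraction. The exponent $1/2$ is therefore sharp.
- For every known instance and $0<\varepsilon\le 1$, we give a policy with tolerance $1+\varepsilon$ that retains an $\Omega(\sqrt\varepsilon)$ fraction, whatever the number of agents.

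## 2 Contextual Gain and Workload Tolerance

We work in the oracle setting, where the context distribution and the agents' expertise are known. Our impossibility result therefore also applies to policies that must learn them.

### 2.1 Tasks, Agents, and Rewards

Contexts $x_1,x_2,\dots$ are drawn i.i.d. from $P_X$. Each of $A\ge2$ agents has a conditional expected reward $\mu_a(x)\in[0,1]$, a marginal reward $\bar\mu_a=\mathbb E\mu_a(x)$, and a rational capacity $\alpha_a>0$, with $\sum_a\alpha_a=1$. The **period** $q$ is the least positive integer for which every $q\alpha_a$ is an integer.

Let $\phi^\star$ be an optimal randomized map from contexts to agents, subject to using agent $a$ with overall probability $\alpha_a$. Let $\mu^\star$ be its expected reward. Random assignment earns $\mu^{\rm rand}=\sum_a\alpha_a\bar\mu_a$. The **contextual gain** is $G=\mu^\star-\mu^{\rm rand}$.

An online policy $\pi$ chooses $a_t$ from $x_t$, the past, and its own randomness. Its reward and gain are
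$$\mu^\pi=\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\,\mu_{a_t}(x_t),\qquad G^\pi=\mu^\pi-\mu^{\rm rand}.$$

### 2.2 Balanced Assignment Policies

**Definition 1 (Balanced Policy).** Let $N_{t,a}$ count the assignments to $a$ in rounds $1,\dots,t$. A policy is **$B$-balanced** if almost surely $|N_{t,a}-\alpha_at|<B$ for all $t$ and $a$.

**Definition 2 (Retained Fraction).** For $B\ge1$, let $\kappa(A,B)$ be the infimum, over instances with $A$ agents and $G>0$, of the supremum of $G^\pi/G$ over $B$-balanced policies.

The virtual queues of a policy are defined by $Q_{1,a}=0$ and $Q_{t+1,a}=[Q_{t,a}+\mathbf 1\{a_t=a\}-\alpha_a]_+$. Since
$$Q_{t+1,a}=\max_{0\le s\le t}\{N_{t,a}-N_{s,a}-\alpha_a(t-s)\},$$
a $B$-balanced policy keeps all queues below $2B$.

### 2.3 The Threshold at One Task

Our hard instance has integer parameters $1\le m<A$ and $M\ge2$. Index both agents and contexts by $0,\dots,A-1$. Put $\beta_k=M^{-k}$ for $k<A$ and $\beta_A=0$, and set
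$$\alpha_k=P_X(k)=\beta_k-\beta_{k+1},\qquad \mu_k(x)=\frac{\beta_m}{\beta_k}\,\mathbf 1\{x=k,\ 1\le k\le m\}.\tag{1}$$
Agent 0 handles most tasks, and agents $1,\dots,m$ are specialists in increasingly rare and valuable ones. Here $\phi^\star(x)=x$, and
$$\mu^\star\ge(1-1/M)\,m\beta_m,\qquad \mu^{\rm rand}\le\mu^\star/M.$$

**Theorem 3 (Barrier at One Task).** *Let $\varepsilon\ge0$ and $\theta=4\sqrt{\ln(em)/m}+11m\varepsilon$. For all sufficiently large $M$, every online policy on instance (1) whose queues never exceed $2+2\varepsilon$ satisfies $\mu^\pi\le\theta\mu^\star$ and $G^\pi\le\theta G$.*

The proof is in Appendix A. Informally, the larger agents are repeatedly pinned to their targets, which leaves agents $k,k+1,\dots$ only one spare task among them. An early assignment to agent $k$ uses that task and locks out all smaller agents. If agent $k$ is available a fraction $g$ of the time, it causes a lockout a fraction of order $g^2$ of the time. This suggests $mg^2\lesssim1$.

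**Theorem 4 (Guaranteed Gain).** *There is an absolute constant $c>0$ such that every instance and every $\varepsilon\in[0,1]$ admit a $(1+\varepsilon)$-balanced policy with $G^\pi\ge c\max\{A^{-1/2},\sqrt\varepsilon\}\,G$.*

We prove this in Section 3. Applying Theorem 3 with $m=\min\{A-1,\lceil(\varepsilon^{-2}\ln(e/\varepsilon))^{1/3}\rceil\}$, or with $m=A-1$ when $\varepsilon=0$, gives the following.

**Corollary 5 (Sharp Threshold).** *There are absolute constants $c_1,c_2>0$ such that, for $A\ge2$ and $0\le\varepsilon\le1$,*
$$c_1\sqrt{\varepsilon+\frac1A}\ \le\ \kappa(A,1+\varepsilon)\ \le\ c_2\left(\sqrt{\frac{\ln A}A}+\Big(\varepsilon\ln\frac e\varepsilon\Big)^{1/3}\right),$$
*where the last term is zero at $\varepsilon=0$. A positive fraction of the gain, uniform over all instances, can be guaranteed with tolerance $B$ if and only if $B>1$. It can be guaranteed with queues capped at $C$ if and only if $C>2$.*

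## 3 Online Assignment with Tight Capacities

We construct two kinds of policy and use the better one. Define the centered rewards
$$\nu_a(x)=\mu_a(x)-\bar\mu_a-\sum_b\alpha_b\big(\mu_b(x)-\bar\mu_b\big).$$
Then $\mathbb E\nu_a(x)=0$ and $\sum_a\alpha_a\nu_a(x)=0$. Moreover $G=\mathbb E\,\nu_{\phi^\star(x)}(x)$, and every balanced policy has
$$G^\pi=\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\,\nu_{a_t}(x_t).\tag2$$
For a set $H$ of agents put $D(H)=\sum_{a\in H}\alpha_a\mathbb E|\nu_a(x)|$. We write $D$ when $H$ contains all agents.

### 3.1 Jobs and Windows

In each period, agent $a$ has **jobs** $J=(a,j)$ for $1\le j\le q\alpha_a$. Job $J$ has release time $r_J=(j-1)/\alpha_a$, deadline $d_J=j/\alpha_a$, and **window** $W_J=(r_J,d_J)$. A **schedule** matches the $q$ jobs to rounds $1,\dots,q$ so that $(t-1,t)$ meets $W_J$ whenever $J$ is served in round $t$.

Under a schedule, every job served by round $t$ has $r_J<t$, and every job with $d_J\le t$ has been served by then. Hence $\lfloor\alpha_at\rfloor\le N_{t,a}\le\lceil\alpha_at\rceil$. A policy that follows some schedule in every period is therefore 1-balanced.

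### 3.2 Exchanging Pairs of Jobs

The first policy pairs jobs whose rounds can be exchanged. When the earlier round of a pair arrives, it chooses the better of the two agents.

**Proposition 6 (Gain from Exchanges).** *Some 1-balanced policy has $G^\pi\ge D/64$.*

The proof is in Appendix B.

### 3.3 Offering Tasks to the Optimal Agent

In round $t$, draw $a_t^\star$ from $\phi^\star(x_t)$. If $\nu_{a^\star_t}(x_t)>0$ and an independent coin of bias $1/32$ succeeds, the round carries the **request** $R_t=a_t^\star$. Otherwise it carries no request. Put $v_a=\mathbb E[\mathbf 1\{R_t=a\}\nu_a(x_t)]$ and $v(H)=\sum_{a\in H}v_a$. The requests are i.i.d., and
$$\mathbb P(R_t=a)\le\frac{\alpha_a}{32},\qquad 0\le v_a\le\mathbb E|\nu_a(x)|,\qquad\sum_av_a\ge\frac G{32}.\tag3$$

An **offer policy** uses only the past to select a default agent $b_t$ and a set $O_t$ of agents. If $R_t\in O_t$ it assigns the task to $R_t$, which we call a **grant**. Otherwise it assigns the task to $b_t$. Its offered value is
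$$\Omega=\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\,v(O_t).$$

**Lemma 7 (Gain from Offers).** *Every balanced offer policy has $G^\pi\ge\Omega-D$.*

**Proposition 8 (Offers within One Task).** *Let $H$ contain at most $h$ agents. Let $\mathcal C_t$ be events determined by $R_1,\dots,R_{t-1}$, each of probability at least $3/4$. There is a 1-balanced offer policy with $O_t\subseteq H$, with $O_t=\emptyset$ outside $\mathcal C_t$, and with*
$$\Omega\ge2^{-10}h^{-1/2}\,v(H)-D(H).$$

This policy starts from a schedule in which every job but the last can be served one round late. A grant moves one job forward and delays the jobs it overtakes. Appendix C proves both statements.

**Proposition 9 (Offers with Extra Tolerance).** *For $0<\varepsilon\le1$ and $h=\lceil4/\varepsilon\rceil$, some $(1+\varepsilon)$-balanced offer policy has*
$$\Omega\ge\tfrac13\,2^{-10}h^{-1/2}\sum_av_a-D.$$

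Here we run Proposition 8 on many groups of $h$ agents at once. The extra tolerance of the remaining agents absorbs the conflicts between groups. The proof is in Appendix D.

**Proof of Theorem 4.** Apply Proposition 8 to all agents, with every $\mathcal C_t$ the sure event, and also Proposition 9 if $\varepsilon>0$. By (3) and Lemma 7, one of these policies has gain at least $X-2D$, where $X=c'\max\{A^{-1/2},\sqrt\varepsilon\}G$ and $c'>0$ is absolute. Proposition 6 gives gain at least $D/64$. The larger of the two bounds is at least $X/129$. ∎

## 4 Mini-Batch Setting

The loss in Theorem 3 comes from deciding online. Instance (1) has balanced assignments with large gain, and they can be found if a whole period is visible.

**Proposition 10 (Gain with Batches).** *Take instance (1) with $m=A-1$ and $M$ a sufficiently large multiple of 3. A rule that sees the $q$ contexts of each period before assigning them can be 1-balanced in arrival order and have gain at least $G/40$.*

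The proof is in Appendix E. Under 1-balance, the ratio of the best offline reward to the best online reward can therefore be of order at least $\sqrt{A/\log A}$. In particular, this constraint admits no constant-factor prophet inequality, even for i.i.d. tasks.

## 5 Related Work

The closest work is on **capacity-constrained assignment**. The model, the random baseline and the queue bound that we start from are those of Wu, Kher and Smyth (2026). Their rule builds on drift-plus-penalty control (Neely, 2010) and is related to dual methods for online allocation (Balseiro et al., 2020). These analyses give additive guarantees and do not determine what is possible at a tolerance near one.

A second line of work concerns **balanced sequences without contexts**. In the chairman assignment problem, deviation $1-1/(2A-2)$ is always achievable and is best possible in general (Tijdeman, 1973; Meijer, 1973). Liu and Reis (2025) extend the achievability result to weighted tasks. Our 1-balance is the quota property of apportionment (Balinski and Young, 1975) and the proportionate fairness of real-time scheduling (Baruah et al., 1996). Its description by jobs and windows is standard (Steiner and Yeomans, 1993). Random balanced sequences with exact marginals, which Appendix B starts from, appear in clinical trial design (Kuznetsova and Tymofyeyev, 2011) and in apportionment (Gölz et al., 2022).

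In **online apportionment**, the shares change over time and the aim is to minimize deviation (Coppersmith et al., 2011; Cembrano et al., 2025). Our shares are fixed, so balance is always feasible, and the uncertainty concerns which agent suits the next task.

Thinning the requests of a relaxed optimum and granting those that remain feasible is the idea behind **online contention resolution** (Feldman et al., 2016). We also use earliest-deadline scheduling and its standard busy-interval argument (Liu and Layland, 1973). We know of no earlier result that locates the threshold in Corollary 5.

## 6 Discussion and Conclusion

Our results have several **limitations**. The bounds at $B=1$ differ by a factor of $\sqrt{\log A}$, and the exponent of $\varepsilon$ is only confined to $[1/3,1/2]$. The constant in Theorem 4 is very small, and we have not optimized it. The policies use knowledge of the instance, and their guarantees concern long-run averages. The hard instance has exponentially spread capacities and rewards. **Future work** could close the two gaps and determine the finite-time cost of learning at these tolerances.

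In summary, keeping every workload at a rounding of its target is always feasible, but with many agents it can remove almost all the value of context. Any fixed extra tolerance prevents this.

## Appendix A. The Barrier at One Task

We prove Theorem 3. Here $q=M^{A-1}$. Put $\delta=m(\varepsilon+3/M)$, so that $\beta_k\le1/M\le\delta$ for $k\ge1$. Terms written $O(1)$ are bounded uniformly in $T$ and in the sample path.

*Step 1 (regular rounds).* Call a round *clipped* if the positive part changes the update of some queue. The sum of the queues is unchanged in other rounds and increases by at least $1/q$ in a clipped round. Hence at most $qA(2+2\varepsilon)$ rounds are clipped. Call $t$ *regular* if $t>2(m+1)q$ and no round within distance $2(m+1)q$ of $t$ is clipped. All but $O(1)$ rounds are regular.

Let $E_i(t)=Q_{t,i}-1-\varepsilon$, so that $|E_i(t)|\le1+\varepsilon$. For levels $1\le k\le m$, let $\Lambda_k(t)=\sum_{i<k}E_i(t)$. In an unclipped round,
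$$\Lambda_k(t+1)=\Lambda_k(t)+\beta_k-\mathbf 1\{a_t\ge k\}.\tag4$$

*Step 2 (each level has one spare task).* We claim that $|\Lambda_k(t)|\le1+k(\varepsilon+3/M)$ whenever $t>2kq$ and no round within distance $2kq$ is clipped. This is immediate for $k=1$.

For the step from $k$ to $k+1$, note that $E_k$ decreases by $\alpha_k$ modulo 1 in each unclipped round, and that $1/\alpha_k\le2q$. So some $t'\in[t,t+1/\alpha_k)$ has $E_k(t')\in[-\varepsilon-\alpha_k,-\varepsilon)+\mathbb Z$. Since $E_k\ge-1-\varepsilon$, this forces $E_k(t')\ge-\varepsilon-\alpha_k$. By (4),
$$\Lambda_{k+1}(t)\ge\Lambda_k(t')+E_k(t')-\frac{\beta_{k+1}}{\alpha_k}\ge\Lambda_k(t')-\varepsilon-\frac1M-\frac1{M-1}.$$
Similarly, some $t''\in(t-1/\alpha_k,t]$ has $E_k(t'')\in(\varepsilon,\varepsilon+\alpha_k]+\mathbb Z$, which forces $E_k(t'')\le\varepsilon+\alpha_k$. Thus $\Lambda_{k+1}(t)\le\Lambda_k(t'')+\varepsilon+3/M$. The induction hypothesis at $t'$ and $t''$ proves the claim.

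Call level $k$ *blocked* at $t$ if $\Lambda_k(t)<-2\delta$. If $t$ is regular, the claim gives $|\Lambda_k(u)|\le1+\delta$ for $t\le u\le t+q+1$. Together with (4), for $t\le u\le t+q$ this gives
$$\text{level $k$ is blocked at $u$}\ \Longrightarrow\ a_u<k.\tag5$$

*Step 3 (charging for blocked time).* Regard level $m+1$ as always blocked. Let $K(t)$ be the lowest blocked level, and define
$$z_k(t)=\min\{j>k:\ j\text{ is blocked at }t\}-k,\qquad s_k(t)=[1-3\delta-\Lambda_k(t)]_+.$$
In every round, the sum of $z_k(t)$ over the blocked levels $k\le m$ telescopes to at most $m$.

A *hit* is a pair $(t,k)$ with $a_t=x_t=k$ and $1\le k\le m$. Consider a hit in a regular round. By (5), $k<K(t)$, so $s_k(t)\le1$ and $z_k(t)=K(t)-k$. For $1\le i\le\lceil s_k(t)/\beta_k\rceil\le q$, equation (4) gives
$$\Lambda_k(t+i)\le\Lambda_k(t)-1+i\beta_k<-3\delta+\beta_k\le-2\delta.$$
So level $k$ is blocked throughout this stretch of rounds. By (5), no agent above $k$ is used during the stretch, and none is used at $t$. Hence no higher level becomes blocked, and $z_k(t+i)\ge z_k(t)$. Also by (5), the stretches following different regular hits of agent $k$ are disjoint. Summing $z_k$ over all the stretches gives
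$$\sum_{\text{regular hits},\ t\le T}\frac{s_k(t)z_k(t)}{\beta_k}\le mT+O(1).\tag6$$

Fix $\lambda>0$ and let
$$\Psi(t)=\sum_{1\le k<K(t)}\mathbf 1\{\lambda s_k(t)(K(t)-k)<1\}.$$
Apply the inequality $1\le\lambda sz+\mathbf 1\{\lambda sz<1\}$ to each regular hit. The first terms are bounded by (6). In the second terms, bound the hit indicator by $\mathbf 1\{x_t=k\}$ and sum over all rounds. The context $x_t$ is independent of $K(t)$ and the $s_k(t)$, and $\mathbb P(x_t=k)\le\beta_k$. Therefore
$$\frac1{\beta_m}\sum_{t\le T}\mathbb E\mu_{a_t}(x_t)=\mathbb E\sum_{\text{hits},\ t\le T}\frac1{\beta_k}\le\lambda mT+\mathbb E\sum_{t\le T}\Psi(t)+O(1).\tag7$$

*Step 4 (averaging over phases).* Fix a sample path and a block of $q$ consecutive regular rounds. On this block, $\Lambda_k(t)-t/M^k$ is constant modulo 1. For fixed $k<K$, the inequality $\lambda s_k(t)(K-k)<1$ implies
$$1-3\delta-\frac1{\lambda(K-k)}<\Lambda_k(t)\le1+\delta.$$
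It therefore places $t/M^k$ modulo 1 in a fixed arc $\Gamma_{k,K}$ of length at most $1/(\lambda(K-k))+4\delta$. Let $Z_K(t)$ count the levels $k<K$ with $t/M^k\in\Gamma_{k,K}$. Then $\Psi(t)\le\max_{K\le m+1}Z_K(t)$.

Choose $t$ uniformly in the block. Its residue modulo $M^{k-1}$ determines the indicators of the levels below $k$. Given that residue, $t/M^k$ modulo 1 is uniform on $M$ equally spaced points. It thus lies in $\Gamma_{k,K}$ with conditional probability at most $1/(\lambda(K-k))+5\delta$. Using $1+(e-1)p\le e^{2p}$ level by level,
$$\mathbb E_t\,e^{Z_K(t)}\le\exp\Big(\frac{2\ln(em)}\lambda+10m\delta\Big).$$
By Jensen's inequality,
$$\mathbb E_t\Psi(t)\le\ln\sum_K\mathbb E_t\,e^{Z_K(t)}\le\ln(m+1)+\frac{2\ln(em)}\lambda+10m\delta.$$

All but $O(1)$ periods consist of regular rounds, and $\Psi\le m$ always. Insert this bound in (7) with $\lambda=\sqrt{2\ln(em)/m}$, and use $\ln(m+1)\le\sqrt{m\ln(em)}$. We obtain
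$$\mu^\pi/\beta_m\le(2\sqrt2+1)\sqrt{m\ln(em)}+10m^2(\varepsilon+3/M).$$
Since $2\sqrt2+1<4$ and $\mu^\star\ge(1-1/M)m\beta_m$, this gives $\mu^\pi\le\theta\mu^\star$ for large $M$.

If $\theta\le1$, subtracting $\mu^{\rm rand}\ge0$ gives $G^\pi\le\theta G$. If $\theta>1$, the same bound holds because $\phi^\star$ maximizes the reward at every context. ∎

## Appendix B. Gain from Exchanges

We prove Proposition 6.

*Step 1 (a random schedule).* The matrix with entries $\alpha_a|W_J\cap(t-1,t)|$, indexed by jobs $J=(a,j)$ and rounds $t$, is doubly stochastic. By Birkhoff's theorem, it is the mean of a random schedule. If $J$ is served in round $t$, draw $u_J$ uniformly from $W_J\cap(t-1,t)$. Then $u_J$ is uniform on $W_J$.

Call jobs $J,J'$ of different agents *exchangeable* if $u_J$ and $u_{J'}$ both lie in $W_J\cap W_{J'}$. Exchanging their rounds gives another schedule.

*Step 2 (many pairs are exchangeable).* Fix distinct agents $a,b$ with $\alpha_a\le\alpha_b$. Cut $[0,q)$ at the release times of both agents, counting a common release time as two cuts with an empty piece between them. This gives $q(\alpha_a+\alpha_b)$ pieces $P$, so the numbers $e(P)=(\alpha_a+\alpha_b)|P|-1$ sum to zero.

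Up to endpoints, each nonempty piece is the intersection of a window of $a$ with a window of $b$. By the union bound, the two jobs are exchangeable with probability at least $e(P)$. The expected number of exchangeable $(a,b)$ pairs is thus at least
$$\sum_P[e(P)]_+=\sum_P[-e(P)]_+.$$

For $0\le j<q\alpha_a$, let $y_j$ be the fractional part of $j\alpha_b/\alpha_a$. One piece runs from the last release of $b$ at or before $j/\alpha_a$ up to $j/\alpha_a$. Its length is $y_j/\alpha_b$, so it has $-e(P)\ge1-2y_j$. These pieces are distinct. The $y_j$ are equidistributed on $\{0,1/p,\dots,(p-1)/p\}$ for some integer $p\ge1$. Since $[1-2y]_+$ is nonincreasing, its average on this grid is at least its integral over $[0,1]$, which is $1/4$. The expected number of exchangeable $(a,b)$ pairs is therefore at least $q\alpha_a/4$.

*Step 3 (choosing disjoint pairs).* Give each exchangeable $(a,b)$ pair the weight $\max(\alpha_a,\alpha_b)$ and the value $\rho_{ab}=\mathbb E|\nu_a(x)-\nu_b(x)|$.

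The pairs containing a fixed job $J$ of agent $a$ have total weight at most 2. Indeed, each other agent supplies at most one partner, since the partner's window must contain $u_J$. So agents of larger capacity contribute at most $1-\alpha_a$. The remaining partners have weight $\alpha_a$ each, and they occupy distinct rounds that meet $W_J$. Apart from the round of $J$, there are fewer than $1/\alpha_a+1$ such rounds.

Select disjoint pairs greedily in decreasing order of value. Every exchangeable pair shares a job with a selected pair of at least its value. So the total selected value is at least a quarter of the weighted sum of all values. By Step 2 and Jensen's inequality, its expectation is at least
$$\frac14\sum_{\{a,b\}}\frac{q\alpha_a\alpha_b}4\,\rho_{ab}=\frac q{32}\sum_{a,b}\alpha_a\alpha_b\rho_{ab}\ge\frac{qD}{32}.$$

*Step 4 (the policy).* Draw the schedule and the pairs before each period. In the earlier round of a selected pair, use the agent with the larger $\nu_a(x_t)$, and use the other agent in the later round. The earlier round contributes $\mathbb E\max\{\nu_a,\nu_b\}=\rho_{ab}/2$ to (2). Every other round contributes zero, because its agent is fixed before its context arrives. Hence $G^\pi\ge D/64$. ∎

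## Appendix C. Offers within One Task

### C.1 Proof of Lemma 7

The pair $(b_t,O_t)$ is independent of $(x_t,R_t)$. Since $\mathbb E\nu_b=0$ and $\mathbb E[\nu_b]_+=\frac12\mathbb E|\nu_b|$,
$$\mathbb E\nu_{a_t}(x_t)=\mathbb E\big[\mathbf 1\{R_t\in O_t\}(\nu_{R_t}-\nu_{b_t})(x_t)\big]\ge\mathbb E\,v(O_t)-\frac12\sum_b\mathbb P(b_t=b)\,\mathbb E|\nu_b|.$$
A round carries no request with probability more than $1/2$, so $\mathbb P(b_t=b)\le2\,\mathbb P(a_t=b)$. By balance, the time average of $\mathbb P(a_t=b)$ tends to $\alpha_b$. Now apply (2). ∎

### C.2 Schedules That Tolerate a Delay

A **plan** is a bijection $\tau$ from the jobs to $\{1,\dots,q\}$ such that $r_J<\tau_J<d_J$, except that the job with $\tau_J=q$ has $d_J=q$. A plan is a schedule. Moreover, every job with $\tau_J<q$ may also be served in round $\tau_J+1$.

**Lemma 11 (Well-Spread Plans).** *Let $g\le1/2$ be a power of two, and let $S$ be a set of $n$ agents with capacities at most $g$. There are a plan $\tau$ and a set of marked jobs of agents in $S$ with the following properties. Each marked job $J=(a,j)$ has a set $I_J\subset(r_J,d_J]$ of at most $g/\alpha_a$ consecutive rounds ending at $\tau_J$. The counts $k(t)=\#\{J\text{ marked}:t\in I_J\}$ satisfy*
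$$\frac1q\sum_{t=1}^qk(t)\ge\frac{gn}8,\qquad\frac1q\sum_{t=1}^qk(t)^2\le4g^2n^2+12gn.$$

**Proof.** Divide $S$ into classes $C$ with capacities in $(\gamma_C/2,\gamma_C]$, where the $\gamma_C\le g$ are distinct powers of two. Each agent outside $S$ forms a class by itself. Let $\beta_C$ be the total capacity of class $C$.

Give each class a machine of speed $\beta_C$ on the real time interval $[0,q]$, and regard every job as one unit of work. The machine runs the released unfinished job with the earliest deadline. It interrupts a job only for one with a strictly earlier deadline. This rule meets all deadlines of a periodic task system whose utilization is at most one (Liu and Layland, 1973). The total work is $q\beta_C$, so the machine is never idle.

*Step 1 (finishing at a deadline).* Suppose a job of $C$ finishes exactly at its deadline $t$. We claim that $t\alpha_b$ is an integer for all $b\in C$.

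Let $(u,t)$ be the maximal interval ending at $t$ in which only jobs with deadline at most $t$ run. By the priority rule, none of them was released before $u$. So $[u,t]$ contains at least $\beta_C(t-u)$ windows of the class. Agent $b$ has at most $\alpha_b(t-u)$ windows there, with equality only if $t\alpha_b$ is an integer. This proves the claim.

*Step 2 (at least half the jobs are uninterrupted).* Let $C\subseteq S$, and suppose a job $J$ is interrupted at time $r$. Then $r\in(0,q)$ is a release time, and $d_J>r+1/\gamma_C$.

Consider $b\in C$. If the fractional part of $\alpha_br$ is at least $1/2$, the current job of $b$ has deadline at most $r+1/(2\alpha_b)<r+1/\gamma_C$. It has priority over $J$, so it is already finished. In every case, then, $b$ has received at least $\lfloor\alpha_br+1/2\rfloor$ units of work. The owner of $J$ has received strictly more, because $J$ is partly processed. Thus
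$$\beta_Cr>\sum_{b\in C}\lfloor\alpha_br+1/2\rfloor.$$
This cannot hold at both $r$ and $q-r$, since $\lfloor y+1/2\rfloor+\lfloor N-y+1/2\rfloor\ge N$ for every integer $N$ and real $y$. The release times in $(0,q)$ are symmetric under $r\mapsto q-r$, and there are fewer than $q\beta_C$ of them. Hence at most half of the $q\beta_C$ jobs of $C$ are interrupted.

*Step 3 (a first plan).* Let $V_J$ be the interval from the start of $J$ to its completion, open on the left and closed on the right. Remove the point $d_J$ from $V_J$ if $d_J<q$. Any bijection with $\tau_J\in V_J$ is a plan. The $V_J$ are intervals, so by Hall's theorem it suffices to show that, for integers $0\le s<t\le q+1$, at most $t-s-1$ jobs have $V_J\subset(s,t)$.

Such jobs are processed entirely within $[s,t]$, and the machines have total speed 1. This settles the case $t=q+1$, since all work ends at $q$. For $t\le q$ it is enough to find one job with $t\in V_J$ that runs just before $t$, because it takes up some of the $t-s$ units of work. If $t=q$, any job running just before $t$ will do. If $t<q$, some agent $b$ has $t\alpha_b\notin\mathbb Z$, by the minimality of $q$. By Step 1, the job running just before $t$ in the class of $b$ will do.

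In the resulting plan, the uninterrupted jobs of $C$ lie in disjoint intervals of length $1/\beta_C$. So any $L$ consecutive rounds contain at most $\beta_CL+2$ of them.

*Step 4 (a reflected plan).* For $J=(a,j)$, let $\bar J=(a,q\alpha_a+1-j)$, whose window is $q-W_J$. Place $\bar J$ at position $q-\tau_J$. This fills positions $0,\dots,q-1$ and leaves a hole at $p=q$. We move the hole to 0.

While $p>0$, choose a job at a position below $p$ that has deadline $q$ (if $p=q$) or deadline greater than $p$ (if $p<q$), and move it to $p$. Its old position becomes the hole. For $p<q$ such a job exists, because $p$ jobs lie below the hole and only $\sum_a\lfloor\alpha_ap\rfloor<p$ jobs have deadline at most $p$.

The result is a plan $\tau'$ with $\tau'_{\bar J}\ge q-\tau_J$. Only one move crosses any gap between consecutive positions. So under $\tau'$, any $L$ consecutive rounds contain at most $\beta_CL+3$ reflections of uninterrupted jobs of $C$.

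*Step 5 (marking).* Call a job *late* in a plan if its position is at least the midpoint of its window. In $\tau$, mark the late uninterrupted jobs of agents in $S$. In $\tau'$, mark the late reflections of the uninterrupted jobs of these agents. For every such uninterrupted job $J$, either $J$ is marked in $\tau$ or $\bar J$ is marked in $\tau'$.

For a marked job of class $C$, let $I_J$ consist of the $\ell_C=g/\gamma_C$ rounds ending at its position. Since $\ell_C\le g/\alpha_a\le1/(2\alpha_a)$, lateness gives $I_J\subset(r_J,d_J]$. Also
$$gn/2\le\sum_{C\subseteq S}\beta_C\ell_C\le gn.$$
By Step 2, the lengths $|I_J|$ in the two plans add up to at least $qgn/4$. Keep a plan that accounts for at least half of this. This proves the first bound.

For the second bound, write $\sum_tk(t)^2=\sum_{J,J'}|I_J\cap I_{J'}|$. Let $J$ belong to $C$, and let $\ell_{C'}\le\ell_C$. By Steps 3 and 4, $I_J$ meets at most $2\beta_{C'}\ell_C+3$ of the sets $I_{J'}$ of class $C'$, each in at most $\ell_{C'}$ rounds. The lengths $\ell_{C'}$ are distinct powers of two, so those not exceeding $\ell_C$ sum to at most $2\ell_C$. Therefore
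$$\frac1q\sum_tk(t)^2\le2\sum_C\ \sum_{C':\,\ell_{C'}\le\ell_C}\beta_C(2\beta_{C'}\ell_C+3)\ell_{C'}\le4g^2n^2+12gn.\qquad∎$$

### C.3 Proof of Proposition 8

Let $H'=\{a\in H:\alpha_a\le1/(16\sqrt h)\}$. By (3), $v(H\setminus H')\le16\sqrt h\,D(H)$. It therefore suffices to obtain $\Omega\ge2^{-10}h^{-1/2}v(H')$, which is trivial if $H'$ is empty.

Order the values in $H'$ as $v_{(1)}\ge v_{(2)}\ge\cdots$, and choose $n$ to maximize $\sqrt n\,v_{(n)}$. Since $\sum_{i\le h}i^{-1/2}\le2\sqrt h$,
$$\sqrt n\,v_{(n)}\ge\frac{v(H')}{2\sqrt h}.\tag8$$
Apply Lemma 11 to the $n$ agents of $H'$ with the largest values, taking $g$ to be the power of two in $\big(\frac1{16\sqrt n},\frac1{8\sqrt n}\big]$.

The policy follows this plan in every period, with rounds counted within the period. A round is *free* unless it belongs to a delay as described below. In a free round $t$, the default is the owner of the job planned for $t$. If the round is free and its event $\mathcal C_t$ holds, $O_t$ consists of the $k(t)$ distinct agents that have a marked job with $t\in I_J$. Otherwise $O_t$ is empty.

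A grant serves the corresponding job $J$ in round $t$. The jobs planned for $t,\dots,\tau_J-1$ are then served one round late, and rounds $t+1,\dots,\tau_J$ form a *delay*. After round $\tau_J$ the policy is back on the plan. Because $\tau$ is a plan and $t\in(r_J,d_J]$, the result is a schedule. So the policy is 1-balanced.

Round $t$ belongs to a delay only if, for some marked $J$ with $t\in I_J$, the owner of $J$ was requested during $I_J$. By (3), this has probability at most $gk(t)/32$. Hence
$$\mathbb E|O_t|\ge k(t)\Big(\frac34-\frac{gk(t)}{32}\Big).$$
Our choice of $g$ gives $4g^2n+12g\le2$. By Lemma 11, the average of $\mathbb E|O_t|$ over a period is at least
$$\frac{gn}{32}\,(3-4g^2n-12g)\ge\frac{gn}{32}\ge\frac{\sqrt n}{512}.$$
Every offered agent has value at least $v_{(n)}$, so (8) completes the proof. ∎

## Appendix D. Offers with Extra Tolerance

We prove Proposition 9. Sort the agents by decreasing capacity, and cut the list into groups $H_1,H_2,\dots$ of size $h$, the last possibly smaller. At least a third of $\sum_av_a$ belongs to $H_1$, to the even groups, or to the odd groups after $H_1$. In the first case, apply Proposition 8 to $H_1$.

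Otherwise call the groups of the chosen family *targets*. Each target is immediately preceded by a non-target group, its *buffer*, which has $h$ agents whose capacities are at least those in the target. Define
$$\Phi(\ell)=\frac12\sum_{a\text{ non-target}}\min\{\alpha_a\ell,\varepsilon\}.$$

*Step 1 (when offers are allowed).* Call a round $u<t$ *live at $t$* if $R_u$ is a target agent $a$ with $\alpha_a(t-u)\le\varepsilon$. Let $\mathcal C_t$ be the event that, for every $1\le\ell\le t$, fewer than $\Phi(\ell)$ of the rounds $t-\ell+1,\dots,t-1$ are live at $t$.

This count is a sum of independent indicators. Comparing each target with its buffer, its mean is at most
$$\frac1{32}\sum_{a\text{ target}}\min\{\alpha_a\ell,\varepsilon\}\le\frac{\Phi(\ell)}{16}.$$
For each integer $j\ge1$, it is enough to test the largest $\ell\le t$ with $\lceil\Phi(\ell)\rceil=j$, if there is one. Its count reaches $j$ with probability at most $(j/16)^j/j!\le(e/16)^j$. These bounds sum to less than $1/4$, so $\mathbb P(\mathcal C_t)\ge3/4$.

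*Step 2 (tickets).* For each target $H$, merge all agents outside $H$ into one dummy agent. Simulate the policy of Proposition 8 on this system, using the real requests and the events $\mathcal C_t$. The guarantee of that proposition still holds, because its proof uses only the capacities and the bounds (3) for agents in $H$.

Whenever a simulation assigns round $t$ to $a\in H$, issue a *ticket* for $a$, due in round $t+\lfloor\varepsilon/\alpha_a\rfloor$. For a non-target agent $a$, issue its $j$th ticket in the first round with $\alpha_at>j-1-\varepsilon$. That ticket is due in the first round with $\alpha_at\ge j+\varepsilon$.

For every agent, fewer than $\alpha_at+1+\varepsilon$ tickets have been issued by round $t$, and more than $\alpha_at-1-\varepsilon$ are due by then. A policy that serves one issued ticket per round and misses no due date is therefore $(1+\varepsilon)$-balanced.

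The real policy offers the union of the simulated offer sets. On a grant, it serves the ticket just issued for the requested agent. Otherwise it serves an outstanding ticket with the earliest due date, breaking ties by a fixed rule. Without a grant every simulation takes its default, so the real default depends only on the past.

An outstanding ticket always exists. Each dummy is 1-balanced, so by round $t$ a target $H$ has issued within one of $t\sum_{a\in H}\alpha_a$ tickets. Each non-target agent has issued at least $\alpha_at+\varepsilon$. Since $h\epsilon\ge4$, each buffer covers the deficit of its target, and at least $t$ tickets have been issued in total.

*Step 3 (no due date is missed).* Suppose a ticket due in round $d$ is unserved after round $d$. Let $s$ be the last round up to $d$ in which the default rule served a ticket due after $d$, or $s=0$ if there is none. Every ticket issued by $s$ and due by $d$ was served before round $s$. In particular, $\ell=d-s\ge1$.

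Count the tickets issued in $(s,d]$ and due by $d$.

- For a non-target agent, their indices satisfy $\alpha_as+1\le j\le\alpha_ad-\varepsilon$. There are at most $\alpha_a\ell-\min\{\alpha_a\ell,\varepsilon\}$ of them.
- A target $H$ contributes at most $\ell\sum_{a\in H}\alpha_a+2$. It contributes none unless $\alpha_a\ell>\varepsilon$ for some $a\in H$. In that case its buffer contributes $h\varepsilon/2\ge2$ to $\Phi(\ell)$.

The total is thus at most $\ell-\Phi(\ell)$, and one of these tickets is unserved. Hence at least $\Phi(\ell)+1$ rounds in $(s,d]$ serve tickets due after $d$. By the choice of $s$, all of these rounds are grants.

Let $t$ be the last of them. Any earlier one, say to agent $a$ in round $u$, has $u+\varepsilon/\alpha_a>d\ge t$, so it is live at $t$. There are therefore at least $\Phi(\ell)\ge\Phi(t-s)$ live rounds in $(s,t)$. Then $\mathcal C_t$ fails and $O_t$ is empty, contradicting the grant at $t$.

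The policy is thus $(1+\varepsilon)$-balanced. Summing the bound of Proposition 8 over the targets gives the stated bound on $\Omega$. ∎

## Appendix E. Gain with Batches

We prove Proposition 10. Cut each period into consecutive *$k$-blocks* of length $M^k$. For $k=A-1,\dots,0$ in turn, we choose one round in every $k$-block for the agents $k,\dots,A-1$. Agent $A-1$ has one job. Give it a round with context $A-1$ if there is one, which happens with probability at least $1-1/e$, and any round otherwise.

Now let $k<A-1$, and number the $k$-blocks inside a $(k+1)$-block as $i=1,\dots,M$. One of them, $i_0$, already contains the round of a higher agent. Agent $k$ has $M-1$ jobs in the $(k+1)$-block. The initial fraction $(i-1)/(M-1)$ of block $i$ lies in the window of job $i-1$, and the remainder lies in the window of job $i$.

For $i<i_0$, serve job $i$ in a round meeting the second part of block $i$. For $i>i_0$, serve job $i-1$ in a round meeting the first part. The required part is nonempty in both cases. Choose a round with context $k$ whenever possible. After level $k=0$ we have a schedule, so the rule is 1-balanced.

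Let $1\le k<A-1$. Exactly $M/3$ blocks have $(i-1)/(M-1)\in[1/3,2/3]$. Any such block other than $i_0$ gives agent $k$ a task of context $k$, provided that this context occurs in both its first third and its last third. The latter event has probability at least $(1-e^{-(1-1/M)/3})^2$, which exceeds $0.079$ for large $M$.

So for large $M$, agent $k$ receives in expectation at least $0.079M/3-1\ge0.026M$ tasks of context $k$ per $(k+1)$-block. Under $\phi^\star$ it receives $M-1$. The reward of the rule is therefore at least $0.026\mu^\star$. Since $\mu^{\rm rand}\le\mu^\star/M$, its gain is at least $\mu^\star/40\ge G/40$ for large $M$. ∎
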